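\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\U}{\mathcal U}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}
\newcommand{\Omat}{\mathcal O}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\row}{\operatorname{row}}
\title{Identifying the Discount Factor in Dynamic Discrete Choice\\ with the Fewest Dates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

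\begin{abstract}
We determine when a finite window of choice probabilities identifies the discount factor in a dynamic logit model with unknown payoffs and an unknown value after the window. \citet{liu2026} describe the identified set by polynomial equations and give a sufficient condition on the choice probabilities for it to be a point. We give a necessary and sufficient condition for generic point identification that can be checked before any choices are observed. It covers all transition matrices, any finite number of actions, and payoffs that change over time in known directions. The condition rests on a count of restrictions. With none, every discount factor fits. With one, we find exactly which finite sets can be identified sets. With two or more, the discount factor is generically unique. For constant payoffs and $K$ states, $K+2$ dates suffice if any window does, and this bound is attained. When the action affects the transition in every state, a formula gives the shortest window. It can have three dates even when the shortest backward autoregression needs $K$.
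\end{abstract}

\section{Introduction}

A researcher follows firms that decide whether to repair a machine as their contracts run out. She knows how use and repair change the condition of a machine. She does not know the payoffs or what a machine is worth when her data end. She must also choose the length of her panel before she sees any repair probabilities. We ask how many dates she needs to identify the discount factor.

Enough dates to write an equation in the discount factor may be too few to determine it. In an example with three states, four dates give a quadratic equation, and the discount factors $0.4$ and $0.8$ reproduce the same choices exactly. A fifth date separates them. For other transition matrices, two discount factors fit on an open set of payoffs however many dates are added.

The closest work is \citet[Theorem 1]{liu2026}. For binary choice with constant payoffs, they derive a backward autoregression whose shortest order $q$ depends on the transitions. It needs $q+2$ dates and, with a boundary check, gives the sharp identified set. Their appendix gives a sharp test for a window of any length. For point identification they assume that the equations have a unique common root, or that $q$ columns built from the choice probabilities are linearly independent. These conditions are sufficient, and they concern an outcome of the model. They leave open which transitions and which windows deliver a unique root.

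We answer that question for every system of transition matrices. An integer $\kappa$, computed from ranks, counts the restrictions that involve the discount factor. Theorem~\ref{thm:main} shows that the discount factor is generically point identified if and only if either $\kappa\ge2$, or $\kappa=1$ and the single restriction has two terms. Genericity refers to preferences alone, so the transitions may have any pattern of zeros, symmetries or rank deficiencies. When the condition fails, point identification fails on an open set of preferences. The theorem also allows several actions and unknown payoff changes within a known subspace, such as date effects in the cost of repair. Theorem~\ref{thm:dates} converts the condition into a number of dates.

The proof has two parts. We first treat the logit adjustments in the Bellman equation as free inputs. The model is then linear, and we show that two restrictions rarely share a false root. In the actual model these adjustments are determined by the log odds, so the model could in principle produce only the rare cases. We exclude this by proving that the adjustments are algebraically independent functions of the parameters. That step uses a theorem of \citet{ax1971}, which \citet{marcotte2026} recently applied to a different question about attention networks.

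We build on the inversion of \citet{hotz1993} and on the differencing in \citet{an2021} and \citet{liu2026}. \citet{bajari2016} and \citet{daljord2019} identify discounting when one action ends the problem. \citet{abbring2020} show that an exclusion restriction can leave several discount factors, and \citet{hao2026} describe identified sets in stationary models as common roots of polynomials. Generic identification is obtained by \citet{komarova2018} for parametric payoffs, and by \citet[Theorem 4]{liu2026games} for constructed environments in a dynamic game, using a dimension count. Spaces of trajectories and observability indices are standard tools of linear systems theory \citep{kailath1980,willems1986}.

\section{Dynamic choice and changes across dates}
\label{sec:model}

\subsection{Decision problem}

There are $K\ge2$ states and actions $a=0,\ldots,J$, with $J\ge1$. At date $t$, action $a$ pays $u_{a,t}(s)+\epsilon_t(a)$ in state $s$. The true discount factor is $\beta_0\in(0,1)$. The data are the choice probabilities $p_t(a\mid s)$ in every state at dates $1,\ldots,H$, where $H\ge2$. No restriction is placed on the value $V_{H+1}$ after the window. Let $u_t\in\R^{K(J+1)}$ collect the payoffs at date $t$.

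\begin{assumption}[Transitions and payoff changes]\label{as:one}
The researcher and the agent know the transition matrices $P_0,\ldots,P_J$, which do not depend on the date. There is a known linear subspace $\U$ with $u_t-u_{t+1}\in\U$ for $t<H$.
\end{assumption}

\begin{assumption}[Logit shocks]\label{as:two}
The shocks are independent standard type I extreme value variables, centered at mean zero. They affect the next state only through the action.
\end{assumption}

We call payoffs \emph{admissible} if they satisfy Assumption~\ref{as:one}. The model of \citet{liu2026} has $J=1$ and $\U=\{0\}$. The identified set $\I$ consists of the $\beta\in(0,1)$ at which some admissible payoffs and some terminal value reproduce the data.

A property holds \emph{generically} if, for all but finitely many $\beta_0\in(0,1)$ and for every $V_{H+1}$, it holds for all admissible payoffs outside a closed set of Lebesgue measure zero. Some exceptions are unavoidable, because choice probabilities that are constant over time fit every discount factor. We measure the exceptions in the space of primitives. A null set of data could contain everything the model generates \citep{abbring2020comment}.

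\subsection{Log odds and relative values}

At discount factor $\beta$, action $a$ has value $Q_{a,t}=u_{a,t}+\beta P_aV_{t+1}$. The log odds form a vector $L_t\in\R^{KJ}$ with entries
\[
L_t(s,a)=\log\frac{p_t(a\mid s)}{p_t(0\mid s)}=Q_{a,t}(s)-Q_{0,t}(s).
\]
The Bellman equation is $V_t=Q_{0,t}+\phi(L_t)$, with the adjustment
\[
\phi(L)(s)=\log\Big(1+\sum_{a=1}^J e^{L(s,a)}\Big).
\]

Let $R=[-\bm 1\ \ I_{K-1}]$ subtract the first entry of a vector from the others, and let $E$ insert a zero as first entry. Set $v_t=RV_t$ and $P=RP_0E$, and let $D$ stack the blocks $(P_a-P_0)E$ for $a=1,\ldots,J$. For a payoff vector $u$, write $(Bu)(s,a)=u_a(s)-u_0(s)$ and $Cu=Ru_0$. Because $V_t=Ev_t+V_t(1)\bm 1$ and transition rows sum to one,
\begin{equation}
L_t=Bu_t+\beta Dv_{t+1},\qquad v_t=Cu_t+R\phi(L_t)+\beta Pv_{t+1}.
\label{eq:levels}
\end{equation}

\subsection{What remains after differencing}
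\label{sec:diff}

There are $n=H-1$ changes between consecutive dates. We number them from the end of the window. For $k=0,\ldots,n-1$ and $t=n-k$, put
\[
z_k=L_t-L_{t+1},\qquad g_k=\phi(L_t)-\phi(L_{t+1}),\qquad
\eta_k=u_t-u_{t+1},\qquad y_k=\beta(v_{t+1}-v_{t+2}).
\]
Differencing \eqref{eq:levels} gives
\begin{equation}
z_k=Dy_k+B\eta_k,\qquad y_{k+1}=\beta\,(Py_k+Rg_k+C\eta_k).
\label{eq:system}
\end{equation}
The sequence $x=(z_k,g_k)_{k<n}$ is observed. Given $\beta$, the whole path is determined by
\[
\theta=(L_H,y_0,\eta_0,\ldots,\eta_{n-1})\in\Theta=\R^{KJ}\times\R^{K-1}\times\U^n.
\]
Indeed, $y_k$ gives $z_k$, which gives the log odds one date earlier, then $g_k$, and then $y_{k+1}$.

For any $\beta>0$ and any $V_{H+1}$, the map from admissible payoffs to $\theta$ is real analytic and onto. To see this, use $(u_H,\eta_0,\ldots,\eta_{n-1})$ as coordinates for the payoffs. The vectors $Bu_H$ and $Cu_H$ can be chosen freely and separately. By \eqref{eq:levels} at date $H$, the first sets $L_H$ and the second then sets $y_0$. In particular, knowing the terminal value does not shrink $\I$. Our results therefore also cover a finite horizon with $V_{H+1}=0$.

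\section{Identification from a count of restrictions}
\label{sec:ident}

\subsection{Three states and four observed dates}

Let a machine be good, worn or broken, and let payoffs be constant. Without and with repair, the transitions are
\[
P_0=\begin{pmatrix}0.7&0.2&0.1\\0&0.5&0.5\\0&0&1\end{pmatrix},\qquad
P_1=\begin{pmatrix}0.8&0.2&0\\0.1&0.5&0.4\\0.1&0&0.9\end{pmatrix}.
\]
Every row of $D$ is $(0,-0.1)$ and every row of $DP$ is $(0.02,-0.09)$. The matrix $P$ has trace $1.2$ and determinant $0.35$. Suppose the log odds at the last date are equal across states. They are then equal across states at every date, so $Rg_k=0$ and $z_k=\beta^kDP^ky_0$. The characteristic equation of $P$ gives
\[
z_{k+2}=1.2\,\beta z_{k+1}-0.35\,\beta^2z_k.
\]

Take four dates with changes $z_0=1$, $z_1=0.35$ and $z_2=0.112$ in each state. At any $\beta$, one choice of $y_0$ matches the first two changes. The third requires $0.35(\beta-0.4)(\beta-0.8)=0$. Hence $\I=\{0.4,0.8\}$. For one more date, the two candidates predict $z_3=0.03416$ and $z_3=0.02912$. A second restriction removes the false root. We now show that this is the general pattern, provided restrictions are counted in the right way.

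\subsection{Several states and the number of restrictions}

Some implications of the model hold at every discount factor. With constant payoffs, for instance, the log odds never change in a state where all actions have the same transition. We remove such implications first. For a set $S$ of states, let $\R^S$ be the vectors in $\R^K$ that vanish outside $S$. Start from $Y_0=\R^{K-1}$ and define
\begin{equation}
\begin{aligned}
Z_k&=DY_k+B\U,\\
S_k&=\{s: z(s,a)\ne0\text{ for some }z\in Z_k\text{ and some }a\},\\
Y_{k+1}&=PY_k+R\,\R^{S_k}+C\U.
\end{aligned}
\label{eq:spaces}
\end{equation}
If $z_k\in Z_k$, the log odds are unchanged outside $S_k$, and so $g_k\in\R^{S_k}$. Induction in \eqref{eq:system} shows that every path of the model has $y_k\in Y_k$ and $z_k\in Z_k$. Whatever the discount factor, $x$ thus belongs to
\[
W=W_0\times\cdots\times W_{n-1},\qquad W_k=Z_k\times\R^{S_k}.
\]

Next, ignore the link between $g_k$ and the log odds. Let $\X\subseteq W$ be the linear space of sequences $(z_k,g_k)_{k<n}$ generated by \eqref{eq:system} at $\beta=1$ when $y_0\in\R^{K-1}$, $\eta_k\in\U$ and $g_k\in\R^{S_k}$ are all free. In this linear system $y_k$ ranges over all of $Y_k$ and does not depend on $(\eta_k,g_k)$. Therefore
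\begin{equation}
\text{the projection of $\X$ on each $W_k$ is onto.}
\label{eq:onto}
\end{equation}

A \emph{restriction} is a linear form $\ell=\sum_k\ell_k$ on $W$ that vanishes on $\X$. Its \emph{term} $\ell_k$ depends only on $(z_k,g_k)$. By \eqref{eq:onto}, a nonzero restriction has at least two nonzero terms. The number of linearly independent restrictions is
\begin{equation}
\kappa=\dim W-\dim\X=\sum_{k=0}^{n-1}\dim Z_k-\rank\Gamma.
\label{eq:kappa}
\end{equation}
Here $\Gamma$ maps $(y_0,\eta_0,\ldots,\eta_{n-1})$ to $(z_0,\ldots,z_{n-1})$ through \eqref{eq:system} with $\beta=1$ and all $g_k=0$. The second equality holds because the $g_k$ are free in both $W$ and $\X$. Write $\Omat_j$ for the stack of $D,DP,\ldots,DP^{j-1}$. With constant payoffs, $\Gamma=\Omat_n$.

When $\kappa=1$, the restriction is unique up to scale, and we let $N$ be its number of nonzero terms. Both $\kappa$ and $N$ depend only on the transitions, $\U$ and $H$.

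\subsection{The identified set}

Let $T_\rho$ multiply the $k$th component of a sequence by $\rho^k$. The next lemma extends the test across the window in \citet{liu2026} to our model.

\begin{lemma}\label{lem:sharp}
Take any path of log odds with $z_k\in Z_k$ for all $k$, any $\beta\in(0,1)$ and any $V_{H+1}$. Some admissible payoffs reproduce the path if and only if $T_{1/\beta}x\in\X$, that is,
\begin{equation}
\sum_{k=0}^{n-1}\beta^{-k}\ell_k(x)=0\quad\text{for every restriction }\ell.
\label{eq:sharp}
\end{equation}
\end{lemma}

Our main result says how many solutions these equations have.

\begin{theorem}[Necessary and sufficient condition for identification]\label{thm:main}
Under Assumptions~\ref{as:one} and~\ref{as:two}, fix any transition matrices, any $\U$ and any $H\ge2$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\kappa=0$, then $\I=(0,1)$ at all values of the primitives.
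\item If $\kappa=1$, then generically $\I$ has at most $N-1$ points. Conversely, let $\mathcal J\subset(0,1)$ contain $\beta_0$ and have at most $N-1$ points. For every $V_{H+1}$, some admissible payoffs give $\I=\mathcal J$, and $\I$ has exactly $|\mathcal J|$ points at all nearby discount factors, admissible payoffs and terminal values.
\item If $\kappa\ge2$, then generically $\I=\{\beta_0\}$.
\end{enumerate}
Thus the discount factor is generically point identified if and only if either $\kappa\ge2$, or $\kappa=1$ and $N=2$.
\end{theorem}

Part (iii) does not follow from having more equations than unknowns. The coefficients of different equations are built from the same choice probabilities. With constant payoffs they are all functions of $\beta_0$ and $KJ+K-1$ other parameters, however long the window is. Lemma~\ref{lem:linear} in the appendix shows that the sequences in $\X$ with a false root are zeros of some nonzero polynomial. Lemma~\ref{lem:dense} shows that the paths of the logit model generically avoid the zeros of any such polynomial.

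\subsection{The shortest window}

Let $H^*$ be the least $H$ that gives generic point identification, with $H^*=\infty$ if there is none. Every longer window also gives it, since the earliest dates can be discarded. With constant payoffs and $D=0$, no window is informative. For $D\ne0$, put $r=\rank D$ and define
\begin{align*}
q&=\min\{j\ge1:\rank\Omat_{j+1}=\rank\Omat_j\},\\
\nu&=\min\{j\ge1:\rank\Omat_{j+1}<(j+1)r\},\\
\mu&=(\nu+1)r-\rank\Omat_{\nu+1}.
\end{align*}
The integer $q$ is the shortest order in \citet{liu2026}. It marks the first block that adds nothing to the rank, and $\nu$ marks the first block that adds less than $r$. They are the largest and smallest observability indices, and $\mu$ is the multiplicity of the smallest. Since the blocks have $K-1$ columns, $\nu\le q\le K-r$ and $\nu r\le K-1$.

\begin{theorem}[Number of dates]\label{thm:dates}
Maintain Assumptions~\ref{as:one} and~\ref{as:two}.
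\begin{enumerate}[label=(\roman*)]
\item Let payoffs be constant and $D\ne0$. Either $H^*\le q+3\le K+2$ or $H^*=\infty$. The first case holds whenever $Z_{q+1}\ne\{0\}$.
\item Suppose in addition that in every state some two actions have different transition rows. Then $\I=(0,1)$ whenever $H\le\nu+1$, and
\begin{equation}
H^*=\begin{cases}\nu+2&\text{if }\nu=1\text{ or }\mu\ge2,\\ \nu+3&\text{otherwise.}\end{cases}
\label{eq:Hstar}
\end{equation}
If $\mu=1$ and $H=\nu+2$, Theorem~\ref{thm:main}(ii) applies with $N-1=\nu$. Moreover, $H^*\le1+\lceil(K+1)/r\rceil$, and $H^*=3$ if $2r\ge K$.
\item Let the transitions be arbitrary and let $u_{a,t}(s)=u_a(s)+\tau_{a,t}$ with unknown date effects $\tau_{a,t}$. Let $\bar D$ stack the blocks $R(P_a-P_0)E$. If $\bar D=0$, then $\I=(0,1)$ for every window. Otherwise the conclusions of (ii) hold with $r$, $\nu$ and $\mu$ computed from $\bar D$ in place of $D$.
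\end{enumerate}
\end{theorem}

With constant payoffs, one application of Theorem~\ref{thm:main} at $H=q+3$ therefore decides whether any window gives generic point identification.

\section{Estimation and information}

The asymptotic theory in \citet[Theorems 2 and 3]{liu2026} assumes that the moments have a unique root and a nonzero derivative there. Theorem~\ref{thm:main} settles the first requirement. For the second, take a basis $\ell^1,\ldots,\ell^\kappa$ of the restrictions and extend each form linearly to sequences outside $W$. For a path $L$ of log odds, let $m(\beta,L)$ have entries $\ell^i(T_{1/\beta}x)$.

\begin{proposition}[Regular identification]\label{prop:regular}
If $\kappa\ge1$, then generically $\partial_\beta m(\beta_0,L)\ne0$. When this holds and every state has positive probability at every date, the conditional choice likelihood has positive Fisher information for $\beta$ after profiling out the payoffs and the terminal value.
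\end{proposition}

For $\kappa\ge2$, both requirements thus hold generically for minimum distance based on $m$ with a positive definite weight. When $\kappa=1$ and $N\ge3$, the information is generically positive, yet a second discount factor fits exactly on an open set of primitives. A small standard error gives no warning of that second solution.

\section{Transition designs}

\subsection{The simulated designs of Liu and Lin}

The three designs in \citet[Section 5]{liu2026} have four states and $D=dv^\top$, where $d$ has no zero entry. Thus $r=\mu=1$ and $\nu=q$. At their calibrated payoffs, they find a unique root with three, four and five dates. Table~\ref{tab:designs} shows that the last two findings depend on the payoffs. With the transitions of order three and five dates, any three numbers in $(0,1)$ form the identified set for suitable payoffs.

\begin{table}[htbp]
\centering
\caption{Windows implied by Theorem~\ref{thm:dates} in the three designs}
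\label{tab:designs}
\begin{tabular}{cccc}
\toprule
Order $q$ & First informative $H$ & Largest finite $|\I|$ at that $H$ & $H^*$\\
\midrule
1&3&1&3\\
2&4&2&5\\
3&5&3&6\\
\bottomrule
\end{tabular}
\end{table}

The entries of $d$ are not all equal, so $\bar D$ has the same row space as $D$. Unknown date effects therefore cost no extra dates in these designs. In their example with two states, repair has the same effect in both states. There $\bar D=0$, and date effects remove all information about discounting.

\subsection{Designs that attain the bounds}

Let $J=1$. Given a square matrix $\tilde P$ of size $K-1$ and a $K\times(K-1)$ matrix $\tilde D$, set
\begin{equation}
P_0=K^{-1}\bm 1\bm 1^\top+\varepsilon E\tilde PR,\qquad P_1=P_0+\varepsilon\tilde DR.
\label{eq:realize}
\end{equation}
For small $\varepsilon>0$ these are positive transition matrices with $P=\varepsilon\tilde P$ and $D=\varepsilon\tilde D$.

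Take $K\ge3$ and $\tilde P=\operatorname{diag}(1,\ldots,K-1)$. Split the coordinates into $r$ groups of sizes $\nu_1\le\cdots\le\nu_r$. Let each row of $\tilde D$ be the indicator of a group, and use every group. Vandermonde determinants give $\rank\Omat_j=\sum_i\min(j,\nu_i)$. Hence $\nu=\nu_1$, $q=\nu_r$, and $\mu$ is the number of smallest groups.

With two groups of sizes $1$ and $K-2$, we get $H^*=3$, although the shortest backward autoregression needs $q+2=K$ dates. With a single group, $H^*=q+3=K+2$, which attains the bound in Theorem~\ref{thm:dates}(i). With $2r<K$ and group sizes that differ by at most one, \eqref{eq:Hstar} equals $1+\lceil(K+1)/r\rceil$, which attains the bound in part (ii).

\subsection{A design in which no window suffices}

Let $K=9$ and let $e_1,\ldots,e_8$ be the coordinate row vectors. In \eqref{eq:realize}, let the first three rows of $\tilde P$ be $e_2$, $e_4+e_5$ and $e_4$. Let the rows of $\tilde D$ for states 7, 8 and 9 be $e_1$, $e_3$ and $e_5$. All other rows are zero. The adjustments in these three states enter coordinates 6, 7 and 8 of $y_k$, and the corresponding columns of $D$ and $P$ vanish. Thus $Z_k=\col(DP^k)$, with dimensions $3,2,1,0,0,\ldots$, while $\rank\Omat_n=5$ for $n\ge2$.

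For every $H\ge4$ we have $\kappa=1$. Equation~\eqref{eq:sharp} is
\[
z_2(7)=\varepsilon\beta\,z_1(8)+\varepsilon^2\beta^2z_0(9),
\]
so $N=3$. By Theorem~\ref{thm:main}(ii), exactly two discount factors fit on an open set of primitives at each such $H$. The case $H^*=\infty$ can therefore occur even when the identified set is generically finite.

\section{Conclusion}

Whether a window generically identifies the discount factor can be decided before choices are observed. One restriction gives local identification and may leave several exact solutions. Two restrictions give a unique solution. When payoffs are constant and the action affects the transition in every state, the smallest observability index sets the length of the panel, and uniqueness costs at most one date more than local identification.

The results take the transitions as known and use the logit form of the shocks. They are generic statements. In particular, we have not determined whether the finite set of exceptional discount factors allowed by our definition is ever needed.

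\appendix
\numberwithin{equation}{section}

\section{Auxiliary results}

\subsection{The sharp test}

\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
Dividing $z_k$, $g_k$, $\eta_k$ and $y_k$ by $\beta^k$ turns \eqref{eq:system} into the same system at $\beta=1$ and preserves the subspaces to which they belong. Thus $T_\beta\X$ is the set of sequences generated at $\beta$ with free $g_k\in\R^{S_k}$. This proves necessity.

Conversely, suppose the given $x$ solves \eqref{eq:system} for some $y_0$ and some $\eta_k\in\U$. By Section~\ref{sec:diff}, there are admissible payoffs that produce these values and the given $L_H$. Suppose the path they generate agrees with the given one in $y_k$ and $L_{H-k}$, as it does for $k=0$. It then agrees in $z_k$, hence in $L_{H-k-1}$, hence in $g_k$ and $y_{k+1}$. By induction the paths coincide.
\end{proof}

\subsection{False roots in the linear system}

\begin{lemma}\label{lem:linear}
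If $\kappa\ge2$, there is a polynomial $\Phi$, not identically zero on $\X$, with the following property. If $\xi\in\X$ and $T_\rho\xi\in\X$ for some positive $\rho\ne1$, then $\Phi(\xi)=0$.
\end{lemma}

\begin{proof}
Let $\A$ be the space of restrictions and $\A_\rho=\{\ell\circ T_\rho:\ell\in\A\}$ for $\rho>0$. Each $\A_\rho$ has dimension $\kappa$. We use two facts.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\ell\circ T_\rho=\sum_k\rho^k\ell_k$ lies in a fixed subspace for infinitely many $\rho$, then so does each $\ell_k$. This follows by inverting a Vandermonde matrix.
\item No form with exactly one nonzero term lies in $\A$, by \eqref{eq:onto}.
\end{enumerate}
The subspace $\X_\rho=\{\xi\in\X:T_\rho\xi\in\X\}$ has codimension $c(\rho)=\dim(\A+\A_\rho)-\kappa$ in $\X$.

\emph{Step 1. No false root is always present.} Suppose $c(\rho)=0$ for some $\rho\ne1$. Then $\A_\rho=\A$, and the same holds for all powers of $\rho$. By (a) and (b), $\A=\{0\}$, a contradiction. Hence $c(\rho)\ge1$ for $\rho\ne1$.

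\emph{Step 2. Codimension at least two.} Suppose $c(\rho)\ge2$ for some $\rho$. The number $c(\rho)$ is the rank on $\X$ of $\xi\mapsto(\ell^i(T_\rho\xi))_{i\le\kappa}$, whose matrix is polynomial in $\rho$. So $c(\rho)\ge2$ for all but finitely many $\rho$. With Step 1, the semialgebraic set $\{(\rho,\xi):\rho>0,\ \rho\ne1,\ \xi\in\X_\rho\}$ has dimension at most $\dim\X-1$. Neither projection nor Zariski closure raises the dimension of a semialgebraic set \citep[Section 2.8]{bochnak1998}. The projection of this set on $\X$ therefore lies in the zeros of a nonzero polynomial.

\emph{Step 3. Codimension one.} In the remaining case $c(\rho)=1$ for all $\rho\ne1$. Composing with $T_{1/\sigma}$ shows that $\dim(\A_\rho\cap\A_\sigma)=\kappa-1$ whenever $\rho\ne\sigma$. We apply a classical argument of projective geometry about subspaces that meet pairwise in hyperplanes. Put $\mathcal M=\A_1\cap\A_2$ and $\mathcal S=\A_1+\A_2$, of dimensions $\kappa-1$ and $\kappa+1$. For $\rho\notin\{1,2\}$, consider the hyperplanes $\A_\rho\cap\A_1$ and $\A_\rho\cap\A_2$ of $\A_\rho$. If they coincide, they equal $\mathcal M$, and $\mathcal M\subset\A_\rho$. If they differ, they span $\A_\rho$, and $\A_\rho\subset\mathcal S$. One of these inclusions holds for infinitely many $\rho$.

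The first inclusion cannot. Since $\kappa\ge2$, there is a nonzero $\ell\in\mathcal M$. It would satisfy $\ell\circ T_{1/\rho}\in\A$ for infinitely many $\rho$, contrary to (a) and (b).

So the second does, and by (a) every term of every restriction lies in $\mathcal S$. Choose a nonzero restriction and two of its nonzero terms $\ell_i$ and $\ell_j$, with $i\ne j$. Both lie in $\mathcal S\setminus\A$, and $\A$ is a hyperplane of $\mathcal S$. Thus $\ell_i-\alpha\ell_j\in\A$ for some $\alpha$. For $\xi\in\X_\rho$ we get
\[
\ell_i(\xi)=\alpha\ell_j(\xi),\qquad \rho^i\ell_i(\xi)=\alpha\rho^j\ell_j(\xi).
\]
If $\rho\ne1$, these equations force $\ell_i(\xi)=0$. Take $\Phi=\ell_i$, which is nonzero on $\X$ by (b).
\end{proof}

\subsection{From the linear system to the logit model}

We use Theorem 3 of \citet{ax1971}, which states the following. Let $\mathcal F$ be a field of characteristic zero with derivations $\partial_1,\ldots,\partial_d$ whose common kernel is $\mathcal C$. Let $f_1,\ldots,f_l$ and nonzero $h_1,\ldots,h_l$ in $\mathcal F$ satisfy $\partial_jh_i=h_i\partial_jf_i$ for all $i,j$. If the $f_i$ are linearly independent over $\Q$ modulo $\mathcal C$, then $\mathcal C(f,h)$ has transcendence degree at least $l+\rank(\partial_jf_i)$ over $\mathcal C$.

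Fix a basis of $\U$, so that $\Theta=\R^d$. Let $\mathcal F$ be the field of quotients of real analytic functions on $\Theta$, with the partial derivatives. Then $\mathcal C=\R$, and we obtain this consequence.
\begin{quote}
$(\ast)$ If analytic functions $f_1,\ldots,f_l$ are linearly independent over $\Q$ modulo constants, then $\R(\theta,f,e^f)$ has transcendence degree at least $l$ over $\R(\theta)$.
\end{quote}
To deduce it, let $d'$ be the rank of the Jacobian of $f$. Choose $d-d'$ coordinates of $\theta$ whose gradients, with those of the $f_i$, span $\mathcal F^d$. If an element is algebraic over a subfield, differentiating its minimal polynomial puts its gradient in the span of the gradients from that subfield. Adjoining the chosen coordinates to $\R(f,e^f)$ therefore raises the transcendence degree by one each time. The degree of $\R(\theta,f,e^f)$ over $\R$ is thus at least $l+d$, which gives $(\ast)$.

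\begin{lemma}\label{lem:dense}
If a polynomial $\Phi$ is not identically zero on $\X$, then generically $\Phi(T_{1/\beta_0}x)\ne0$.
\end{lemma}

\begin{proof}
Let $\mathbb K$ be the field generated over $\Q$ by the transition probabilities and the entries of the basis of $\U$. It is countable, so we can fix $\beta\in(0,1)$ transcendental over $\mathbb K$. At this $\beta$, regard $z_k$ and $g_k$ as analytic functions of $\theta$. Write $g_{<k}$ for the list of functions $g_j(s)$ with $j<k$ and $s\in S_j$. We prove by induction on $k\le n$ that
\begin{equation}
g_{<k}\text{ is algebraically independent over }\R(\theta).
\label{eq:indep}
\end{equation}
The list is empty for $k=0$. Steps 1--3 assume \eqref{eq:indep} for some $k<n$ and prove it for $k+1$.

\emph{Step 1. Rational relations do not link dates.} Suppose that
\begin{equation}
\alpha^\top L_H+\sum_{j\le k}c_j^\top z_j+\sum_{j<k}b_j^\top g_j
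\label{eq:relation}
\end{equation}
is constant on $\Theta$, where the coefficient vectors are rational and $b_j\in\R^{S_j}$. We claim that $\alpha=0$, that every $b_j=0$, and that each $c_j$ is orthogonal to $Z_j$.

When $y_0$ and all $\eta_j$ are zero, all $z_j$ and $g_j$ vanish, whatever $L_H$ is. Hence $\alpha=0$ and the constant is zero. By \eqref{eq:system}, the remaining expression is a linear form in $y_0$, the coordinates of the $\eta_j$, and $g_{<k}$. By \eqref{eq:indep}, all coefficients of that form are zero. So \eqref{eq:relation} also vanishes when the $g_j$ are free, that is, on all of $T_\beta\X$.

The space $\X$ is spanned by sequences $(\tilde z_j,\tilde g_j)_j$ with entries in $\mathbb K$. For each of them, with $b_k=0$,
\[
\sum_{j\le k}\beta^j\big(c_j^\top\tilde z_j+b_j^\top\tilde g_j\big)=0.
\]
The brackets lie in $\mathbb K$ and $\beta$ is transcendental over $\mathbb K$, so each bracket is zero. Each bracket then vanishes on $\X$, and by \eqref{eq:onto} on $W_j$. This proves the claim.

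\emph{Step 2. The exponentials are independent.} The entries of $z_0,\ldots,z_k$ generate an additive group of functions. It is finitely generated and torsion free, so it has a basis $\zeta$ over $\mathbb Z$. The list $(L_H,\zeta,g_{<k})$ is linearly independent over $\Q$ modulo constants. Indeed, any relation has the form \eqref{eq:relation}. Step 1 removes $L_H$, $g_{<k}$ and the constant, and leaves a relation among the elements of a basis.

For $j\le k+1$, define
\[
\Sigma_{j,s}=1+\sum_{a=1}^Je^{L_H(s,a)}\exp\Big(\sum_{i<j}z_i(s,a)\Big).
\]
These functions lie in $\R(e^{L_H},e^\zeta)$, and
\begin{equation}
e^{g_j(s)}=\Sigma_{j+1,s}/\Sigma_{j,s}\qquad(j\le k).
\label{eq:ratio}
\end{equation}
Apply $(\ast)$ to $f=(L_H,\zeta,g_{<k})$. The functions $L_H$ and $\zeta$ lie in $\R(\theta,g_{<k})$. By \eqref{eq:ratio}, the field $\R(\theta,f,e^f)$ is generated over $\R(\theta)$ by $(e^{L_H},e^\zeta,g_{<k})$. This list has the same length as $f$. By $(\ast)$ it is algebraically independent over $\R(\theta)$.

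\emph{Step 3. Each new adjustment brings a new prime factor.} By Step 2, $\R(e^\zeta)[e^{L_H}]$ is a polynomial ring in the indeterminates $e^{L_H(s,a)}$ over the field $\R(e^\zeta)$. Each $\Sigma_{j,s}$ has degree one and constant term one. It is therefore irreducible and is not a multiple of an indeterminate, and two such polynomials are proportional only if they are equal. Those for different states involve different indeterminates.

Let $s\in S_k$ and $j\le k$. If $\Sigma_{k+1,s}=\Sigma_{j,s}$, comparing coefficients gives $z_j(s,a)+\cdots+z_k(s,a)\equiv0$ for every $a$. By Step 1, every coordinate $(s,a)$ then vanishes on $Z_k$, contrary to $s\in S_k$. Thus $\Sigma_{k+1,s}\ne\Sigma_{j,s}$.

Now suppose an integer combination of $(L_H,\zeta,g_{<k+1})$ is constant, with coefficient $b_j(s)$ on $g_j(s)$. Exponentiating and using \eqref{eq:ratio} shows that
\[
\prod_{j\le k}\ \prod_{s\in S_j}\big(\Sigma_{j+1,s}/\Sigma_{j,s}\big)^{b_j(s)}
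\]
is a nonzero element of $\R(e^\zeta)$ times a product of integer powers of the indeterminates. For $s\in S_k$, the irreducible factor $\Sigma_{k+1,s}$ has exponent $b_k(s)$ in the display. Unique factorization gives $b_k(s)=0$, and Step 2 then shows that all other coefficients vanish.

We may therefore apply $(\ast)$ to $f=(L_H,\zeta,g_{<k+1})$. As before, $\R(\theta,f,e^f)$ is generated over $\R(\theta)$ by the list $(e^{L_H},e^\zeta,g_{<k+1})$, which has the same length as $f$. That list is algebraically independent over $\R(\theta)$, and the induction is complete.

\emph{Step 4. Genericity.} At the fixed $\beta$, the sequence $T_{1/\beta}x$ is the image of $(y_0,\eta_0,\ldots,\eta_{n-1},g_{<n})$ under a linear map whose range is $\X$. Composing $\Phi$ with this map gives a nonzero polynomial. By \eqref{eq:indep} with $k=n$, there is a $\theta^*$ at which $\Phi(T_{1/\beta}x)\ne0$.

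The recursion in Section~\ref{sec:diff} defines $x(\beta',\theta)$ for every real $\beta'$. For a large integer $M$, the function
\[
F(\beta',\theta)=(\beta')^M\,\Phi\big(T_{1/\beta'}x(\beta',\theta)\big)
\]
extends analytically to $\R\times\Theta$. Since $F(\beta,\theta^*)\ne0$, the function $F(\cdot,\theta^*)$ has finitely many zeros in $[0,1]$. Take any other $\beta_0\in(0,1)$ and any $V_{H+1}$. The map from admissible payoffs to $\theta$ is analytic and onto, so $F(\beta_0,\theta)$ is a nonzero analytic function of the payoffs. Its zeros form a closed set of measure zero.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $\xi=T_{1/\beta_0}x\in\X$. By Lemma~\ref{lem:sharp}, a candidate $\beta\in(0,1)$ lies in $\I$ if and only if $T_{\beta_0/\beta}\,\xi\in\X$.

\emph{Step 1. No restriction.} If $\kappa=0$, then $\X=W$ and every candidate passes. This proves (i).

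\emph{Step 2. Two or more restrictions.} Take $\Phi$ from Lemma~\ref{lem:linear}. By Lemma~\ref{lem:dense}, generically $\Phi(\xi)\ne0$. Then $T_\rho\xi\in\X$ with $\rho>0$ forces $\rho=1$. This proves (iii).

\emph{Step 3. One restriction, upper bound.} Let $\ell$ be the restriction and $\mathcal K=\{k:\ell_k\ne0\}$, so that $|\mathcal K|=N$. For $k\in\mathcal K$, the form $\ell_k$ is nonzero on $\X$ by \eqref{eq:onto}. Lemma~\ref{lem:dense} shows that generically $\ell_k(x)\ne0$. The left side of \eqref{eq:sharp} is then a nonzero polynomial in $1/\beta$ with at most $N$ terms. By Descartes' rule of signs, it has at most $N-1$ positive roots, counted with multiplicity.

\emph{Step 4. All small coefficient vectors occur.} Write $\ell_k(x)=c_k^\top z_k+b_k^\top g_k$ with $b_k\in\R^{S_k}$. Fix $L_H$, with choice probabilities $p$. Any $(z_k)_k\in\prod_kZ_k$ defines a path of log odds, for which
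\[
g_k=\phi\Big(L_H+\sum_{j\le k}z_j\Big)-\phi\Big(L_H+\sum_{j<k}z_j\Big).
\]
Consider the smooth map $(z_k)_k\mapsto(\ell_k(x))_{k\in\mathcal K}$. It sends zero to zero. At zero, the derivative of its $k$th entry depends only on $z_k$ and equals
\begin{equation}
z_k\mapsto c_k^\top z_k+\sum_{s}\sum_{a=1}^Jb_k(s)\,p(a\mid s)\,z_k(s,a).
\label{eq:derivative}
\end{equation}
The vectors $p\in\R^{KJ}$ at which \eqref{eq:derivative} vanishes on $Z_k$ form an affine subspace, possibly empty. If it were all of $\R^{KJ}$, then $c_k$ would be orthogonal to $Z_k$ and $b_k(s)z(s,a)=0$ for all $z\in Z_k$ and all $(s,a)$. The definition of $S_k$ would give $b_k=0$, contrary to $\ell_k\ne0$.

We can thus choose interior probabilities $p$ outside these finitely many proper affine subspaces. The derivative of the map is then onto, so its image contains a neighborhood of zero in $\R^N$.

\emph{Step 5. One restriction, prescribed roots.} Enlarge $\mathcal J$ to $N-1$ distinct positive numbers by adding numbers greater than one. Some nonzero $(\gamma_k)_{k\in\mathcal K}$ satisfies $\sum_k\gamma_k\beta^{-k}=0$ at all of them, since these are $N-1$ homogeneous linear equations in $N$ unknowns. By Descartes' rule, these roots are simple and there are no other positive roots. Step 4 gives a path whose coefficients $\ell_k(x)$ are a small positive multiple of $(\gamma_k)$. By Lemma~\ref{lem:sharp}, its identified set is $\mathcal J$, and admissible payoffs generate it at the given $\beta_0$ and $V_{H+1}$.

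The coefficients depend continuously on the primitives. After a small perturbation, each of the $N-1$ simple roots persists on the same side of one, and Descartes' rule allows no further positive root. This proves (ii).

Finally, $N=2$ gives generic point identification by Step 3. If $N\ge3$, Step 5 with $|\mathcal J|=2$ gives failure on an open set of payoffs at every $\beta_0$. Together with (i) and (iii), this proves the last statement.
\end{proof}

\section{Proof of Theorem~\ref{thm:dates}}

\begin{proof}
Write $\kappa_n$ for \eqref{eq:kappa} with $n=H-1$ changes. Right multiplication by $P$ maps $\row\Omat_{j+1}/\row\Omat_j$ onto $\row\Omat_{j+2}/\row\Omat_{j+1}$. The increments of $\rank\Omat_j$ are therefore nonincreasing, and they are zero from $j=q$ on.

\emph{Step 1. Arbitrary transitions.} The map from $Y_k$ to $Y_{k+1}$ in \eqref{eq:spaces} preserves inclusion, and $Y_1\subseteq Y_0$. Hence the $Y_k$ and the $Z_k$ are decreasing. With constant payoffs, $\kappa_{n+1}-\kappa_n=\dim Z_n$ for $n\ge q$. If $Z_{q+1}\ne\{0\}$, then $\kappa_{q+2}\ge2$, and Theorem~\ref{thm:main} gives $H^*\le q+3$.

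If $Z_{q+1}=\{0\}$, every path of the model has $z_k=0$ for $k\ge q+1$. Any primitives that reproduce the last $q+2$ dates then reproduce all earlier ones. Longer windows leave $\I$ unchanged, so $H^*\le q+2$ or $H^*=\infty$. This proves (i).

\emph{Step 2. The count in part (ii).} Here $S_0$ contains every state. Since $R$ is onto, $Y_1=Y_0$, and so $Z_k=\col D$ and $\R^{S_k}=\R^K$ for all $k$. Thus
\[
\kappa_n=nr-\rank\Omat_n.
\]
This is zero for $n\le\nu$ and equals $\mu$ at $n=\nu+1$. Because the rank increments are nonincreasing, $\kappa_{\nu+2}\ge2\mu\ge2$. Also $\kappa_n\ge nr-(K-1)$, which is at least two for $n\ge(K+1)/r$. If $2r\ge K$, the inequality $\nu r\le K-1$ gives $\nu=1$. All claims in (ii) now follow from Theorem~\ref{thm:main} once we show that $N=\nu+1$ when $\mu=1$ and $n=\nu+1$.

\emph{Step 3. The first restriction has no missing term.} Write the restriction as $\ell=\sum_{k=0}^{\nu}(c_k^\top z_k+b_k^\top g_k)$, and put
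\[
\lambda_k=\sum_{j=k}^{\nu}c_j^\top DP^{j-k},\qquad \lambda_{\nu+1}=0.
\]
On $\X$ we have $z_j=DP^jy_0+\sum_{k<j}DP^{j-1-k}Rg_k$. Collecting the coefficients of the free vectors $y_0$ and $g_k$ gives
\[
\lambda_0=0,\qquad b_k^\top=-\lambda_{k+1}R.
\]
Suppose $\lambda_k=0$ for some $1\le k\le\nu$. Then also $\sum_{j<k}c_j^\top DP^j=\lambda_0-\lambda_kP^k=0$. Both relations involve only powers of $P$ below $\nu$. Since $\rank\Omat_\nu=\nu r$, the map $(d_j)_{j<\nu}\mapsto\sum_jd_jP^j$ is injective on $(\row D)^\nu$. Hence $c_j^\top D=0$ for all $j$. All $\lambda_j$ and $b_j$ then vanish, so $\ell=0$ on $W$, a contradiction.

Thus $\lambda_1,\ldots,\lambda_\nu$ are nonzero. As $R$ has full row rank, $b_0,\ldots,b_{\nu-1}$ are nonzero. Also $c_\nu^\top D=\lambda_\nu\ne0$. All $\nu+1$ terms are nonzero, which completes (ii).

\emph{Step 4. Date effects.} Now $\U$ consists of the payoff vectors that depend on the action alone. Let $\bar R$ apply $R$ to the block of each action, so that $\bar D=\bar RD$. Then $C\U=\{0\}$ and $B\U=\ker\bar R$. Every $S_k$ contains all states, so $Y_k=\R^{K-1}$ and $Z_k=\col D+\ker\bar R$.

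The map $(z_k,g_k)_k\mapsto(\bar Rz_k,g_k)_k$ acts date by date and sends $W$ onto $(\col\bar D\times\R^K)^n$. Its kernel lies in $\X$, because $\eta_k$ moves $z_k$ freely in $\ker\bar R$ and moves nothing else. It sends $\X$ onto the space generated by $\bar z_k=\bar Dy_k$ and $y_{k+1}=Py_k+Rg_k$ with free $y_0$ and $g_k\in\R^K$. The restrictions of the two systems therefore correspond term by term. If $\bar D=0$ there are none. Otherwise the calculations in Steps 2 and 3 apply with $\bar D$ in place of $D$. This proves (iii).
\end{proof}

\section{Proof of Proposition~\ref{prop:regular}}

\begin{proof}
Let $T'$ multiply the $k$th component of a sequence by $k$, and put $\xi=T_{1/\beta_0}x$. The entries of $\partial_\beta m(\beta_0,L)$ are $-\beta_0^{-1}\ell^i(T'\xi)$. Suppose these linear forms in $\xi$ all vanish on $\X$. Then $\X$ is invariant under $T'$, and hence under the projections on the $W_k$, which are polynomials in $T'$. By \eqref{eq:onto}, $\X=W$, contrary to $\kappa\ge1$. Some form is therefore nonzero on $\X$, and Lemma~\ref{lem:dense} proves the first claim.

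For the second claim we argue as in \citet[Appendix E]{liu2026}. The log odds of the model satisfy $m(\beta,L(\beta,u,V_{H+1}))=0$ identically. Differentiation shows that $\partial_Lm$ sends every derivative of $L$ with respect to admissible payoffs or terminal values to zero, while
\[
\partial_Lm\;\partial_\beta L=-\partial_\beta m\ne0.
\]
Thus $\partial_\beta L$ lies outside the span of the nuisance derivatives. The information matrix for unrestricted log odds is positive definite when every state has positive probability at every date. The profiled information for $\beta$ is the squared distance from $\partial_\beta L$ to that span in the norm defined by this matrix, and so it is positive.
\end{proof}

\end{document}
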